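\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{problem}{Problem}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf{1}^{\mathsf T}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\W}{\mathcal W}
\newcommand{\C}{\mathcal C}
\newcommand{\Y}{\mathcal Y}
\newcommand{\EE}{\mathbb E}

\begin{document}

\title{\LARGE \bf Robust operation of microgrids under interval forecasts:\\ a sharp factor of two for saturating droop control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much is lost when a microgrid is run by saturating droop control instead of an ideal controller. We consider interval forecasts, any number of lossless storage units with unrelated ratings, and generators without ramp limits that are committed in advance.
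Suppose that the energy capacities are doubled and the power ratings are kept. We prove that, on a single bus, droop control with limits scheduled from two scenarios is then feasible in every scenario, at a worst-case cost no higher than that of prescient dispatch in the original microgrid.
No efficient method guarantees a smaller factor, even against the best causal controller, unless P${}={}$NP. For every $\lambda<2$, it is coNP-hard to distinguish microgrids that can be operated robustly from those that cannot with $\lambda$ times the energy capacity. This holds for a single bus with scheduled storage power limits, and for radial networks with constant ratings.
For common cost coefficients and a given commitment, we also find the exact worst-case capacity factors for robust operation with zero regret, when the added capacity may be precharged. They are three for one storage unit and all scenarios, and four for arbitrary fleets and an ordered family of scenarios.
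\end{abstract}

\begin{keywords}
Energy management system, droop control, multistage robust optimization, computational complexity, microgrids.
\end{keywords}

\section{Introduction}
Islanded microgrids are usually controlled in layers. An energy management system (EMS) plans from a forecast, and local droop controllers react to what actually happens. The droop layer needs no communication, but it knows neither the future nor the states of the other units. A basic design question is what this costs, and whether a more elaborate controller could do better.

Hofmann et al.\ \cite{HSH} included saturating droop in a min-max EMS and showed that two extreme scenarios certify a given setpoint trajectory. In a case study with one battery, their worst-case cost appeared to match that of a prescient controller. Pratap, Hofmann and Hans \cite{PHH} asked for a control that is both feasible and optimal in all scenarios. They obtained one from constant setpoints, assuming that always-on generators can cover the load and that the storage units are scaled copies of each other.

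Without these assumptions, operation becomes a multistage robust problem. Existing methods restrict the controller to affine rules \cite{LS}, to scheduled operating ranges \cite{ZZW}, or to tractable subsets of the safe states \cite{ZLAC}. Optimal causal rules are known for fleets that only discharge \cite{ETA}, but they can fail to exist when units are not always available \cite{ADS}. Buffer sizing under stationary disturbance sets is treated in \cite{BRU}. Li et al.\ \cite{LSPV} defined a price of causality, computed it in special cases, and showed that it can exceed one for interval uncertainty. To our knowledge, no bound on the conservatism of such an EMS is known that holds for all fleets, horizons and interval forecasts. Nor is it known how much conservatism tractability makes unavoidable.

In what follows, we answer both questions. As in resource augmentation for online scheduling \cite{KP}, we measure the loss by the additional energy capacity that makes up for it.
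\begin{itemize}
\item With twice the capacity, droop control matches the worst-case cost of prescient dispatch (Theorem~\ref{th:two}). On radial networks, a causal controller achieves the same.
\item Any factor below two is coNP-hard to certify, even relative to the best \emph{causal} controller, if storage power limits are scheduled or line limits are present (Theorem~\ref{th:hard}). Unless NP${}={}$coNP, this also rules out every mixed-integer linear formulation of polynomial size.
\item For common cost coefficients and a given commitment, droop control has zero regret in all scenarios with one storage unit of triple capacity. For arbitrary fleets, fourfold capacity gives zero regret on any prescribed ordered family of scenarios (Theorem~\ref{th:regret}). Part of the added capacity is precharged, and both factors are sharp.
\item In the model of \cite{PHH} with four non-proportional units, deciding whether a causal controller has zero regret is \#P-hard (Theorem~\ref{th:count}).
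\end{itemize}

Sections~\ref{sec:model} and~\ref{sec:problem} give the model and the problem. Section~\ref{sec:solution} constructs the controllers, and Section~\ref{sec:hard} proves the hardness results. Section~\ref{sec:case} shows on two small microgrids that the factors cannot be lowered.

\section{Microgrid model}\label{sec:model}
We use the steady-state model of \cite{HSH,PHH}. As there, storage is lossless, there are no ramp limits, and the primary layer is assumed stable. In addition, we let storage power limits follow a known schedule, which covers units that connect and disconnect.

\subsection{Preliminaries}
Inequalities, $\min$, $\max$ and $[z]_+=\max(z,0)$ act element-wise. For $a\le b$, let $\sat(a,z,b)=\max(a,\min(z,b))$. The sampling time is one, the steps are $k=1,\dots,N$, and stored energy is measured from its lower limit.

\subsection{Model}
Let $p_t$, $p_s$ and $p_r$ be the power vectors of the conventional, storage and renewable units. Let $w_r\in[0,p_r^{\max}]$ be the available renewable power, $w_d\le0$ the load, and $\delta(k)$ the binary commitment vector. At every step,
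\begin{subequations}\label{eq:static}
\begin{gather}
\one p_t(k)+\one p_s(k)+\one p_r(k)+\one w_d(k)=0,\label{eq:balance}\\
\diag(\delta(k))p_t^{\min}\le p_t(k)\le\diag(\delta(k))p_t^{\max},\\
0\le p_r(k)\le w_r(k),\\
p_s^{\min}(k)\le p_s(k)\le p_s^{\max}(k),\label{eq:power}
\end{gather}
\end{subequations}
where $p_s^{\min}(k)\le0\le p_s^{\max}(k)$. The stored energy obeys
\begin{equation}\label{eq:energy}
x(k)=x(k-1)-p_s(k),\quad 0\le x(k)\le E,
\end{equation}
with $x(0)=x^0$.

The \emph{$\lambda$-enlargement} of the microgrid has capacities $\lambda E$ and a freely chosen initial energy in $[0,\lambda E]$. All power limits stay as they are.

\section{Robust control problem}\label{sec:problem}
\subsection{Uncertainty model}
A scenario $w$ is a sequence of pairs $(w_r(k),w_d(k))$ in the box $\W=[w^{\min},w^{\max}]$. The commitment $\delta$ is chosen before the scenario is revealed. A controller is \emph{causal} if $p(k)$ depends only on $w(1),\dots,w(k)$. It may be centralized and have unlimited memory and computing power. It is \emph{robust} if \eqref{eq:static}--\eqref{eq:energy} hold for all $w\in\W$.

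\subsection{Operating cost}
With nonnegative weight vectors, the cost is
\begin{equation}\label{eq:cost}
J=J_c(\delta)+\sum_{k=1}^N\big(C_t\T p_t(k)+C_s\T p_s(k)\big),
\end{equation}
where $J_c$ collects the running and switching costs.

We speak of \emph{common coefficients} if, as in \cite{PHH}, all conventional units share one scalar weight $C_t$ and all storage units one scalar weight $C_s\in[0,C_t]$. Define the surplus, the extra generation and the curtailment by
\begin{align*}
s(k)&=\one\diag(\delta(k))p_t^{\min}+\one w_r(k)+\one w_d(k),\\
g(k)&=\one\big(p_t(k)-\diag(\delta(k))p_t^{\min}\big)\ge0,\\
q(k)&=\one\big(w_r(k)-p_r(k)\big)\ge0.
\end{align*}
With $\Delta x(k)=\one(x(k)-x(k-1))$, the balance \eqref{eq:balance} reads
\begin{equation}\label{eq:net}
\Delta x(k)=s(k)+g(k)-q(k).
\end{equation}
For common coefficients, it follows that
\begin{equation}\label{eq:split}
J=J_0(\delta,w)+(C_t-C_s)\sum_kg(k)+C_s\sum_kq(k).
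\end{equation}
Here $J_0$ is affine in $w$ and depends neither on the dispatch nor on the capacities.

\subsection{Benchmarks}
Let $J^*(\delta,w)$ be the least cost subject to \eqref{eq:static}--\eqref{eq:energy} when $w$ is known, with $J^*=\infty$ if there is no solution. It always refers to the \emph{original} microgrid. The prescient worst-case cost is
\[
V^*=\min_\delta\max_{w\in\W}J^*(\delta,w).
\]
No robust controller of the original microgrid has a lower worst-case cost. A controller has \emph{zero regret} in $w$, for its commitment, if $J\le J^*(\delta,w)$.

To compare an EMS with the best causal controller, we use the following notion. A \emph{$\lambda$-test} is a procedure that accepts every microgrid that has a robust causal controller, and rejects every microgrid whose $\lambda$-enlargement has none. A $1$-test is exact. We ask for the least $\lambda$ for which a tractable test exists.

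\section{Solution approach}\label{sec:solution}
We keep the constant priority setpoints of \cite{PHH} and let the EMS schedule the saturation limits.

\subsection{Droop control with scheduled limits}
Fix $\delta$, and let $p^-$ and $p^+$ satisfy \eqref{eq:static} for $w^{\min}$ and $w^{\max}$, respectively. A \emph{corridor} is a pair of sequences $y^-\le y^+$ within the installed energy range such that $y^-(0)\le x(0)\le y^+(0)$ and
\begin{equation}\label{eq:corridor}
\begin{split}
y^-(k)&\le y^-(k-1)-p_s^-(k),\\
y^+(k)&\ge y^+(k-1)-p_s^+(k).
\end{split}
\end{equation}
Each storage unit treats the corridor as its energy range, so that its power limits become
\begin{align*}
\bar p_s^{\min}(k)&=\max\big(p_s^{\min}(k),\,x(k-1)-y^+(k)\big),\\
\bar p_s^{\max}(k)&=\min\big(p_s^{\max}(k),\,x(k-1)-y^-(k)\big).
\end{align*}
Let $\rho$ be the frequency deviation and $\chi_t,\chi_r,\chi_s>0$ the inverse droop gains. Scale $\rho$ so that $\chi_s$ bounds the magnitude of all storage power limits. Omitting $k$, the control law is
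\begin{subequations}\label{eq:law}
\begin{align}
p_t&=\sat\big(\diag(\delta)p_t^{\min},\,p_t^{\min}+\chi_t(\rho-1),\,p_t^-\big),\\
p_r&=\sat\big(0,\,p_r^{\max}+\chi_r(\rho+1),\,w_r\big),\\
p_s&=\sat\big(\bar p_s^{\min},\,\chi_s\rho,\,\bar p_s^{\max}\big).\label{eq:laws}
\end{align}
\end{subequations}
Note that $g=0$ for $\rho\le1$ and $q=0$ for $\rho\ge-1$.

Securing causal feasibility by scheduled energy ranges is a known idea \cite{ZZW,ZLAC}. We need the following droop version.

\begin{prop}\label{pr:corridor}
For any corridor, \eqref{eq:law} defines a robust causal controller with $y^-\le x\le y^+$ and $p_t\le p_t^-$. The same holds if \eqref{eq:laws} is replaced by any continuous nondecreasing function of $\rho$ with the same values for $|\rho|\ge1$.
\end{prop}
\begin{proof}
Let $y^-(k-1)\le x(k-1)\le y^+(k-1)$. By \eqref{eq:corridor},
\begin{align*}
x(k-1)-y^-(k)&\ge p_s^-(k)\ge p_s^{\min}(k),\\
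x(k-1)-y^+(k)&\le p_s^+(k)\le p_s^{\max}(k).
\end{align*}
Together with $y^-\le y^+$, this gives $\bar p_s^{\min}\le\bar p_s^{\max}$, $\bar p_s^{\max}\ge p_s^-$ and $\bar p_s^{\min}\le p_s^+$.

For large $\rho$, the left side of \eqref{eq:balance} is therefore at least
\[
\one p_t^-+\one p_s^-+\one w_r^{\min}+\one w_d^{\min}\ge0.
\]
For large $-\rho$, it is at most $\one p_t^++\one p_s^++\one w_d^{\max}\le0$. By continuity, some $\rho$ solves \eqref{eq:balance}. All powers are nondecreasing in $\rho$, so they agree for all solutions. Finally, $\bar p_s^{\min}\le p_s\le\bar p_s^{\max}$ implies \eqref{eq:power} and $y^-(k)\le x(k)\le y^+(k)$, which completes the induction.
\end{proof}

\subsection{Two-scenario EMS}
\begin{problem}[Two-scenario EMS]\label{pb:two}
Minimize the cost of $(\delta,p^-)$ over $\delta$ and two trajectories $(p^-,x^-)$, $(p^+,x^+)$ that satisfy \eqref{eq:static}--\eqref{eq:energy} in the original microgrid for $w^{\min}$ and $w^{\max}$, respectively.
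\end{problem}

This is a mixed-integer linear program (MILP) with no binary variables for saturation. For fixed $\delta$, it splits into two linear programs. The two energy trajectories may cross, since a unit may have to be full before a deficit and empty before a surplus. We separate them by a shift.

\begin{theorem}\label{th:two}
The value of Problem~\ref{pb:two} is at most $V^*$. For any feasible point, let
\[
e=\max_k\,[x^-(k)-x^+(k)]_+\le E.
\]
With capacities $E+e\le2E$ and the original initial energy $x^0$, the law \eqref{eq:law} with $y^-=x^-$ and $y^+=x^++e$ is robust. In every scenario, its cost is at most that of $(\delta,p^-)$. In particular, feasibility of Problem~\ref{pb:two} is a $2$-test.
\end{theorem}
\begin{proof}
If $V^*<\infty$, take a commitment that attains it, together with prescient optimal trajectories for $w^{\min}$ and $w^{\max}$. This is a feasible point of cost at most $V^*$.

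A constant shift preserves \eqref{eq:corridor}. Moreover, $0\le x^-\le x^++e\le E+e$ and $y^-(0)=x^0\le y^+(0)$. Hence Proposition~\ref{pr:corridor} applies. It gives $p_t\le p_t^-$ and
\[
\sum_kp_s(k)=x^0-x(N)\le x^0-x^-(N)=\sum_kp_s^-(k).
\]
The cost bound follows from \eqref{eq:cost}.
\end{proof}

If no capacity can be added, one imposes $x^-\le x^+$ in Problem~\ref{pb:two}, so that $e=0$. The resulting worst-case cost is never above that of the min-max problems in \cite{HSH,PHH}. Indeed, for fixed setpoints the stored energy is nondecreasing in $w$ \cite{HSH}, so their two extreme trajectories form a feasible point.

\subsection{Extension to networks}
Now let the units sit at several buses, joined by lossless lines whose flows are restricted only by symmetric ratings. On a radial network, this is the usual linearized power flow model. Add the line constraints to Problem~\ref{pb:two} and to the definition of $J^*$.

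\begin{prop}\label{pr:net}
Theorem~\ref{th:two} holds for such networks if \eqref{eq:law} is replaced by a causal controller that solves one static flow problem per step.
\end{prop}
\begin{proof}
Restrict every unit to its saturation limits in \eqref{eq:law}. The net injection at bus $b$ then ranges over an interval $[l_b,u_b]$. As in Proposition~\ref{pr:corridor}, $u_b\ge\nu_b^-$ and $l_b\le\nu_b^+$, where $\nu^-$ and $\nu^+$ are the injections of the two planned trajectories.

Let $\kappa(U)$ be the total rating of the lines leaving a set $U$ of buses. By Hoffman's circulation theorem \cite{Hof}, a flow with injections in these intervals exists if $\sum_Ul_b\le\kappa(U)$ and $\sum_Uu_b\ge-\kappa(U)$ for all $U$. The first inequality holds because $\nu^+$ can be routed, and the second because $\nu^-$ can. Any such flow keeps $x$ in the corridor and satisfies $p_t\le p_t^-$.
\end{proof}

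\subsection{Optimality beyond the worst case}
In this subsection, we assume common coefficients and fix $\delta$. For an energy sequence $y$, let
\begin{align*}
G(y,w)&=\textstyle\sum_k[\Delta y(k)-s(k)]_+,\\
Q(y,w)&=\textstyle\sum_k[s(k)-\Delta y(k)]_+.
\end{align*}
By \eqref{eq:net}, any operation with energy trajectory $y$ has $\sum g\ge G(y,w)$ and $\sum q\ge Q(y,w)$. The next result compares the closed loop with such a reference.

\begin{prop}\label{pr:compare}
Let the powers $y(k-1)-y(k)$ satisfy \eqref{eq:power}. Suppose that at each step one of the following holds:
\begin{enumerate}
\item $g(k)=0$, and every unit has $x_i(k)\ge y_i(k)$ or $p_{s,i}(k)=p_{s,i}^{\min}(k)$;
\item $q(k)=0$, and every unit has $x_i(k)\le y_i(k)$ or $p_{s,i}(k)=p_{s,i}^{\max}(k)$.
\end{enumerate}
Then
\begin{align*}
\textstyle\sum_kg(k)&\le G(y,w)+\one[y(0)-x(0)]_+,\\
\textstyle\sum_kq(k)&\le Q(y,w)+\one[x(0)-y(0)]_+.
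\end{align*}
\end{prop}
\begin{proof}
Let $d_1$ and $d_2$ be the increments of $\one[y-x]_+$ and $\one[x-y]_+$ in step $k$. By \eqref{eq:net},
\[
(g+d_1)-(q+d_2)=\Delta y-s.
\]
In the first case $g+d_1\le0$, and in the second $q+d_2\le0$. In both cases, therefore, $g+d_1\le[\Delta y-s]_+$ and $q+d_2\le[s-\Delta y]_+$. Summing over $k$ proves the claim.
\end{proof}

Call $\C\subseteq\W$ \emph{ordered} if any two of its scenarios are comparable element-wise. Examples are quantile trajectories and the scenarios $w^{\min}+\alpha(w^{\max}-w^{\min})$ evaluated in \cite{PHH}. Let $\Y$ be the polytope of energy trajectories of the original fleet that satisfy \eqref{eq:power} and \eqref{eq:energy}. The following is a variant of the level-set argument for lexicographically optimal bases \cite{Fuj}.

\begin{prop}\label{pr:chain}
For ordered $\C$, there are $f,h\in\Y$ that minimize $G(\cdot,w)$ and $Q(\cdot,w)$, respectively, for all $w\in\C$ at once. For finite $\C$, each is found by one linear program.
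\end{prop}
\begin{proof}
Let $\C=\{w^1,\dots,w^m\}$ with surpluses $s^1\le\dots\le s^m$, and let $f$ minimize $\sum_jG(\cdot,w^j)$ over $\Y$. By the subgradient condition, $f$ minimizes $\sum_k\pi(k)\Delta y(k)$ over $\Y$ for some $\pi$ with
\[
\#\{j:s^j<\Delta f\}\le\pi\le\#\{j:s^j\le\Delta f\}
\]
at every step.

By linear programming duality, this linear optimality is equivalent to the following. For each unit $i$ there are numbers $v(1),\dots,v(N+1)$ with $v(N+1)=0$ such that
\begin{itemize}
\item $f_i$ discharges at its power limit if $\pi(k)>v(k)$, and charges at its power limit if $\pi(k)<v(k)$;
\item $f_i(k)=E_i$ if $v(k+1)>v(k)$, and $f_i(k)=0$ if $v(k+1)<v(k)$.
\end{itemize}
These conditions remain true when $\pi$ and $v$ are replaced by the indicators of $\pi>j-\frac12$ and $v>j-\frac12$. Hence $f$ minimizes $\sum_{k\in I}\Delta y(k)$, where $I=\{k:\pi(k)>j-\frac12\}$. We have $\Delta f\ge s^j$ on $I$ and $\Delta f\le s^j$ elsewhere. Thus, for all $y\in\Y$,
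\[
G(f,w^j)=\sum_I(\Delta f-s^j)\le\sum_I(\Delta y-s^j)\le G(y,w^j).
\]
The claim for $Q$ follows by replacing $y$ with $E-y$ and $s$ with $-s$. For infinite $\C$, the sets of minimizers are compact and have the finite intersection property.
\end{proof}

\begin{theorem}\label{th:regret}
Assume common coefficients, and let $(\delta,p^\pm,x^\pm)$ be feasible for Problem~\ref{pb:two}.
\begin{enumerate}
\item[(a)] Suppose there is one storage unit and $\delta$ admits a robust causal controller. Then, without enlargement, there is a corridor for which \eqref{eq:law} costs no more, in any scenario, than any robust causal controller with commitment $\delta$.
\item[(b)] For one storage unit, \eqref{eq:law} with a suitable corridor is robust and has zero regret in all $w\in\W$ in the $3$-enlargement with $x(0)=x^0+E$.
\item[(c)] For any fleet and any ordered $\C\subseteq\W$, the $4$-enlargement with $x(0)=x^0+E$ has a robust local droop law such that, for all $w\in\W$,
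\begin{equation}\label{eq:regret}
J\le J^*(\delta,w)+C_t\inf_{w'\in\C}\|w-w'\|_1.
\end{equation}
In particular, it has zero regret on $\C$.
\end{enumerate}
\end{theorem}
\begin{proof}
With one storage unit, Proposition~\ref{pr:compare} applies to every $y$ in the corridor that obeys the power limits. Indeed, $g>0$ implies $q=0$ and $p_s=\bar p_s^{\max}$, which is the second case. Likewise, $q>0$ gives the first case. If $g=q=0$, then one of $x\ge y$ and $x\le y$ holds. By \eqref{eq:split}, the law is thus no more expensive than any operation that starts at $x(0)$ and stays in the corridor.

(a) Choose $p^-$ with the least $p_s^-(k)$ allowed by \eqref{eq:static} for $w^{\min}$, and $p^+$ with the greatest $p_s^+(k)$ allowed for $w^{\max}$. Set $y^-(N)=0$, $y^+(N)=E$ and
\begin{align*}
y^-(k-1)&=\max\big(0,\,y^-(k)+p_s^-(k)\big),\\
y^+(k-1)&=\min\big(E,\,y^+(k)+p_s^+(k)\big).
\end{align*}
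Any scenario can be continued after step $k$ by $w^{\min}$ or by $w^{\max}$. By backward induction, every robust causal controller therefore keeps $y^-\le x\le y^+$. So this pair is a corridor, and it contains all competing trajectories.

(b) Take $y^-=x^-$ and $y^+=x^++2E$. The prescient optimal trajectory shifted by $E$ starts at $x(0)$ and lies in $[E,2E]$, hence in the corridor.

(c) Take $f$ and $h$ from Proposition~\ref{pr:chain}. Let the target energy $z(k,\rho)$ interpolate linearly between the values
\[
x^+(k)+3E,\quad h(k)+2E,\quad f(k)+E,\quad x^-(k)
\]
at $\rho=-1,-\frac13,\frac13,1$, and let it be constant beyond $\pm1$. These values lie in successive bands of width $E$, so $z$ is nonincreasing in $\rho$. Replace \eqref{eq:laws} by
\[
p_s(k)=\sat\big(p_s^{\min}(k),\,x(k-1)-z(k,\rho),\,p_s^{\max}(k)\big).
\]
This law is robust by Proposition~\ref{pr:corridor}, with corridor $(x^-,x^++3E)$.

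For $y=f+E$, the first case of Proposition~\ref{pr:compare} holds if $\rho\le\frac13$, and the second otherwise. The same is true for $y=h+2E$ with threshold $-\frac13$. The initial terms vanish in the bound on $g$ for the first reference and in the bound on $q$ for the second. Hence
\begin{equation}\label{eq:upper}
J\le J_0(\delta,w)+(C_t-C_s)G(f,w)+C_sQ(h,w).
\end{equation}
If $J^*(\delta,w)$ is finite and attained by $y^*\in\Y$, it is at least the same expression with $y^*$ in place of $f$ and $h$. The function $s\mapsto[a-s]_+-[b-s]_+$ is $1$-Lipschitz, and $G(f,w')\le G(y^*,w')$ for $w'\in\C$. Therefore $G(f,w)-G(y^*,w)\le\|w-w'\|_1$. The same holds for $Q$, which gives \eqref{eq:regret}.
\end{proof}

Proportional units act as one, so part (a) removes the always-on assumption of \cite[Prop.~1]{PHH} when the competitors are robust and causal. Part (c) also removes proportionality, and it has two further consequences.

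First, it determines a commitment. For finite $\C$, minimize
\[
\max_{w\in\C}\Big(J^*(\delta,w)-\min_{\delta'}J^*(\delta',w)\Big)
\]
over the commitments that are feasible for Problem~\ref{pb:two}. Once the inner minima are computed, this is a MILP. Its value is a lower bound on the worst-case regret, commitment included, of every robust causal controller of the original microgrid. The law in (c) stays within this value on $\C$.

Second, it covers forecasts that specify only marginal distributions. Let $W'$ be a random element of $\C$, and let $W$ be any random scenario with the same distribution as $W'$ at each single step. The right side of \eqref{eq:upper} is a sum of one-step terms and is at most $J^*$ on $\C$. As in \cite{MN}, it follows that $\EE J(W)\le\EE J^*(\delta,W')$, whatever the temporal dependence of $W$.

\section{Limits of tractable energy management}\label{sec:hard}
Theorem~\ref{th:two} compares droop control with prescient dispatch, which cannot be implemented. One might expect a better factor against the best causal controller. We now show that this expectation fails.

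\subsection{The factor two is a computational threshold}
A \emph{balancing instance} consists of storage units and an interval for each $s(k)$, with the requirement $\Delta x(k)=s(k)$. It is realized by a generator with a large fixed output $L$ and a load $w_d=s-L$. For $L$ large enough, the generator can never be switched off.

\begin{theorem}\label{th:hard}
Fix $1\le\lambda<2$. It is coNP-hard to distinguish microgrids that have a robust causal controller from microgrids whose $\lambda$-enlargement has none. This holds with polynomially bounded integer data, a forced commitment and one uncertain load, in each of the following classes:
\begin{enumerate}
\item[(a)] a single bus with scheduled storage power limits;
\item[(b)] radial networks with constant storage and line ratings.
\end{enumerate}
Hence, on these classes, no $\lambda$-test runs in polynomial time unless P${}={}$NP. No $\lambda$-test is given by feasibility of a MILP constructed in polynomial time unless NP${}={}$coNP.
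\end{theorem}
\begin{proof}
We may increase $\lambda$ to a rational number below two.

\emph{Source problem.} It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment satisfies at most a fraction $0.9$ of the clauses \cite{Has}. Let there be $n$ variables and $m$ clauses. Fix an integer $r$ with $0.9^r\le(2-\lambda)/4$.

Split each clause $\ell_1\vee\ell_2\vee\ell_3$ into the mutually exclusive conjunctions $\ell_1$, $\neg\ell_1\wedge\ell_2$ and $\neg\ell_1\wedge\neg\ell_2\wedge\ell_3$. A \emph{term} is the conjunction of an ordered $r$-tuple of these. There are $M=(3m)^r$ terms, and an assignment that satisfies $c$ clauses satisfies exactly $c^r$ terms. Put
\[
H=m^r,\qquad S=\lfloor(2-\lambda)H/4\rfloor,\qquad D=2M.
\]
In the satisfiable case, some assignment satisfies $H$ terms. In the other case, every assignment satisfies at most $S$.

\emph{Units.} We construct a balancing instance. Units $A_0,\dots,A_n$ have capacity $D$ and start full. Units $B_0,\dots,B_n$ have capacity $D$ and start empty. The \emph{reserve} of $A_j$ is its free capacity, and the reserve of $B_j$ is its stored energy. For $j\ge1$, unit $A_j$ stands for the $j$th variable and $B_j$ for its negation. A buffer $Y$ has capacity $2$, and a reservoir $Z$ has capacity $2N(n+1)D$. Both start half full.

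\emph{Schedule.} The horizon consists of
\[
R=\left\lceil\frac{4(n+2)D}{(2-\lambda)H}\right\rceil
\]
identical rounds with the following steps. Units that are not mentioned in a step have both power limits equal to zero.
\begin{enumerate}
\item \emph{Clearing.} Here $s=0$. Each $A_j$ may charge and each $B_j$ may discharge, by at most $D$. Unit $Z$ has limits $\pm(n+1)D$.
\item \emph{Refill.} Here $s=0$. Unit $A_0$ may discharge and $B_0$ may charge, by at most $S$.
\item \emph{Assignment}, one step for each $j=1,\dots,n$. Here $s\in[-D,D]$. Unit $A_j$ may discharge and $B_j$ may charge, by at most $D$.
\item \emph{Tests}, two steps for each term. In the first, $s=0$, and $Y$ and $Z$ have limits $\pm2$. In the second, $s\in[-2,2]$ and $Y$ has limits $\pm2$. Units $A_0$, $B_0$ and the units of the literals of the term are also connected in this second step. Among them, $A$-units may charge and $B$-units may discharge, by at most $2$.
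\end{enumerate}
The horizon and all data are polynomial in $n$ and $m$.

\emph{If every assignment satisfies at most $S$ terms, a robust causal controller exists.} In the clearing step, it sets all reserves to zero. In the refill step, it gives $A_0$ and $B_0$ reserve $S$.

In assignment step $j$, if $s\ge0$, it charges $B_j$ by $D$, discharges $A_j$ by $D-s$, and calls the variable true. If $s<0$, it discharges $A_j$ by $D$, charges $B_j$ by $D+s$, and calls the variable false. Afterwards, the unit of every false literal has reserve $D$.

The controller handles each term as follows.
\begin{itemize}
\item If the term has a false literal with unit $A_j$, it fills $Y$. A deficit is then served by $Y$, and a surplus goes to $A_j$.
\item Otherwise, if the term has a false literal with unit $B_j$, it empties $Y$. A surplus then goes to $Y$, and a deficit is served by $B_j$.
\item If the term is true, it sets $Y$ to $1$. Then $Y$ balances all but at most one unit of energy, and $A_0$ or $B_0$ takes the rest.
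\end{itemize}
In one round, a literal unit spends at most $2M=D$ of its reserve, and $A_0$ and $B_0$ spend at most $S$. The reservoir stays within its range. So all constraints hold.

\emph{If the formula is satisfiable, the $\lambda$-enlargement has no robust causal controller.} Suppose it has one, for some initial energy. Fix a satisfying assignment. Let $\Phi$ be the total reserve of $A_0$, $B_0$ and the $n$ units of the true literals, so that $0\le\Phi<2(n+2)D$. By causality, we may choose each $s(k)$ after observing $x(k-1)$.

In assignment step $j$, choose $s=D$ if the variable is true and $s=-D$ otherwise. This forces the unit of the true literal to stay idle. Clearing steps and tests cannot raise any reserve. Hence $\Phi$ rises only in the refill step, and by at most $2S$.

Consider the second step of the test of a true term. Since $Y$ has capacity $2\lambda$, its free capacity or its stored energy is at most $\lambda$. Choose $s=2$ in the first case and $s=-2$ in the second. All other connected units are counted in $\Phi$, so $\Phi$ falls by at least $2-\lambda$. In the tests of false terms, choose $s=0$.

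Each round thus lowers $\Phi$ by at least
\[
(2-\lambda)H-2S\ge(2-\lambda)H/2.
\]
After $R$ rounds, $\Phi$ is negative. This contradiction proves (a).

\emph{Constant ratings.} Let $P$ bound the magnitude of all power limits above. Give each storage unit the constant limits $\pm P$, and connect it to the main bus by two lines in series, each rated $P$.

At the bus of unit $i$, place the known injection $P-p_{s,i}^{\max}(k)$. At the intermediate bus, place a known injection that brings the sum of the two to $-P-p_{s,i}^{\min}(k)$. The two line limits then read
\[
p_{s,i}^{\max}-2P\le p_{s,i}\le p_{s,i}^{\max},\quad p_{s,i}^{\min}\le p_{s,i}\le p_{s,i}^{\min}+2P,
\]
which together are equivalent to \eqref{eq:power}. Cancel these injections at the main bus. Each known injection is realized by a known load and a fixed-output generator that is too large to be switched off. The feasible storage powers are unchanged, which proves (b).

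The last claim holds because MILP feasibility is in NP.
\end{proof}

Consider any EMS that certifies robust operation by a polynomially constructed linear or mixed-integer program, for example one based on affine rules. Unless NP${}={}$coNP, for every $\lambda<2$ it fails with $\lambda$ times the capacity on some microgrid that could be operated robustly as it stands. Otherwise, applying it to the enlargement would be a $\lambda$-test. On class (a), communication-free droop therefore has the best possible guarantee.

\subsection{Deciding whether zero regret is attainable}
A balancing instance can also be realized by a renewable unit with $w_r=L$, a load $w_d=s-L$, and an always-on generator with range $[0,2L]$. Feasibility is then automatic, as in \cite[Prop.~1]{PHH}. Let $0<C_s<C_t$, and suppose that a prescient controller can balance every scenario. By \eqref{eq:split}, zero regret on $\W$ is then equivalent to $g=q=0$, that is, to causal balancing. This yields hardness with constant ratings on a single bus.

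\begin{theorem}\label{th:count}
Consider a single bus with four storage units that have constant symmetric power limits, an always-on generator that can cover the load, and common coefficients $0<C_s<C_t$. With data encoded in binary, deciding whether a causal controller has zero regret in all scenarios is \#P-hard under polynomial-time Turing reductions.
\end{theorem}
\begin{proof}
\emph{A game.} The state is a pair $(A,B)$, initially nonnegative. There are $R$ rounds with known stakes $a_k\in(0,K]$. In round $k$, the controller chooses $b$, and then the opponent chooses $\xi=\pm1$. If $\xi=1$, then $A$ falls by $a_k+b$. Otherwise $B$ falls by $a_k-b$. The controller wins if $A,B\ge0$ at the end.

\emph{Embedding.} Use units $U_A,U_B,Y,Z$ with power limits $\pm2K$. Measure the energy of $Y$ in $[-K,K]$. Initially, $U_A$ has free capacity $A$ and $U_B$ has energy $B$. All other energy limits are too far away to matter.

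Round $k$ is a step with $s=0$, followed by a step with $|s|\le3K+a_k$. After the rounds comes one more step with $s=0$, which makes $T=2R+1$ steps. Then there are $T$ final steps, the first with $|s|\le7K$ and the others with $|s|\le6K$.

During the first $T$ steps, write the charging powers of $U_A$ and $U_B$ as $\alpha-2K$ and $2K-\beta$, with $\alpha,\beta\in[0,4K]$. Their sum is $\alpha-\beta$. To allow both $s=7K$ and $s=-7K$, unit $Y$ must enter the final steps at $0$. The two extreme continuations then force the other units to full power for $T$ steps. So the final steps can be balanced exactly when, in addition, $\sum\alpha\le A$ and $\sum\beta\le B$.

If $Y$ is at $b$ before the uncertain step of round $k$, the extreme values of $s$ force $\alpha\ge a_k+b$ or $\beta\ge a_k-b$. Causal balancing therefore wins the game.

Conversely, take a winning strategy with $|b|\le a_k$. Use $Z$ to move $Y$ to $b$, with $\alpha=\beta=0$. Then handle $s\ge0$ with $\alpha\le a_k+b$ and $\beta=0$, and handle $s<0$ with $\beta\le a_k-b$ and $\alpha=0$. This balances every scenario. A prescient controller chooses $b=\mp a_k$ and always has $\alpha=\beta=0$.

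\emph{Choice of stakes.} Let $a_1,\dots,a_n$ be positive integers with sum $a$, and let $t_0$ be an integer with $|t_0|\le a$. For an integer $m$ chosen below, put $F=3a$, $K=mF$ and $\Lambda=2^m-1$. The stakes are $a_1,\dots,a_n$, then $m-1$ times $F$, and finally $K$.

Let $j$ be the smaller of $m$ and the number of remaining rounds. Define
\begin{align*}
\sigma&=A+B-K-(\text{sum of remaining stakes}),\\
t&=A-B-2K+(j-1)F.
\end{align*}
The game starts at $t=t_0$ and some $\sigma=\sigma_0\ge0$, which gives $A,B\ge0$. Each round but the last changes $\sigma$ by $-\xi b$. It changes $t$ by $-\xi a_k-b$ in the first $n$ rounds, and by $-(1+\xi)F-b$ afterwards.

\emph{The last $m$ rounds.} With $j\le m$ rounds left, we claim that
\begin{equation}\label{eq:kink}
(2^j-1)\sigma\ge[t]_+
\end{equation}
is necessary for winning, and sufficient if $-3(m-j+1)F\le t\le F$.

For $j=1$, the controller wins exactly when $A,B,\sigma\ge0$, and it can do so with $|b|\le K$. Since $B=(\sigma-t)/2$ and $A=2K+(\sigma+t)/2$, the claim holds.

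For $j>1$, the two outcomes require $b\le\sigma$ and $(2^{j-1}-1)(\sigma+b)\ge[t-b]_+$. These imply \eqref{eq:kink}. Conversely, choose $b=[t]_+/(2^j-1)$. Outcome $\xi=1$ leads to $\sigma\ge0\ge t$. Outcome $\xi=-1$ leads to $\sigma\ge2b$ and $[t]_+=(2^j-2)b$. In both cases, $t$ falls by an amount in $[0,3F]$, so the induction applies.

\emph{The first $n$ rounds.} For independent fair signs $\xi_k$, let
\[
\mu(t_0)=\EE\Big[t_0-\sum_{k\le n}\xi_ka_k\Big]_+\le2a.
\]
Under a winning strategy, $\sigma$ is a martingale that ends nonnegative. Hence $|b_k|\le\sigma_{k-1}$ and $\EE|b_k|\le\sigma_0$. Taking expectations in \eqref{eq:kink} gives $\Lambda\sigma_0\ge\mu-n\sigma_0$, and so $\Lambda\sigma_0\ge\mu-2an/\Lambda$.

For the converse, we hedge as in binomial option pricing \cite{CRR}. Let $\mu_k$ be the conditional expectation of the bracket given $\xi_1,\dots,\xi_k$. Choose $b_k$ so that $\sigma_k-\sigma_{k-1}=(\mu_k-\mu_{k-1})/\Lambda$. Then $|b_k|\le a_k/\Lambda$, so $t_n$ differs from $t_0-\sum\xi_ka_k$ by at most $a/\Lambda$, and $|t_n|\le F$. By \eqref{eq:kink}, the controller wins if $\Lambda\sigma_0\ge\mu+a/\Lambda$.

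Take the least $m$ with $\Lambda>2^{n+2}an$. Since $\mu$ is a multiple of $2^{-n}$, a binary search with $\Lambda\sigma_0$ at odd multiples of $2^{-n-1}$ determines it. Finally, $2^n(\mu(t_0+1)-\mu(t_0))$ is the number of solutions of $\sum\xi_ka_k\le t_0$. Counting the solutions of a knapsack inequality is \#P-hard (see \cite{DF}).
\end{proof}

\section{Case study}\label{sec:case}
Two small microgrids with constant ratings show that no causal controller improves the factors in Theorems~\ref{th:two} and~\ref{th:regret}. Both have one generator with range $[10,11]$, which cannot be switched off, and $0<C_s<C_t$. Only the load is uncertain, and we specify it through $s$.

\subsection{One storage unit}
Let $E=1$ and $x^0=0$, with power limits $\pm1$. Let $w_r=(1,0)$, $s(1)\in[0,1]$ and $s(2)\in[-2,1]$. A prescient controller can fill or empty the unit in step~1, so it serves every scenario.

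In the $\lambda$-enlargement, a robust causal controller needs $x(1)\ge1$ for $s(2)=-2$ and $x(1)\le\lambda-1$ for $s(2)=1$. Hence $\lambda\ge2$.

For $s=(0,0)$ and $s=(1,0)$, the prescient controller has $g=q=0$. Zero regret thus forces $x(1)=x(0)$ in the first scenario and $x(1)=x(0)+1$ in the second. Both values must lie in $[1,\lambda-1]$, so $\lambda\ge3$.

\subsection{Two storage units}
Add a second unit with capacity $10$, initial energy $5$ and power limits $\pm1$. Let $w_r=(0,0,1,0)$ and
\[
(0,-2,-1,-3)\le s\le(0,2,1,2).
\]
The lower extreme is served by $x_1=(1,0,1,0)$ and $x_2=(4,3,2,1)$. The upper extreme is served by $x_1=(0,1,0,1)$ and $x_2=(5,6,7,8)$. So Problem~\ref{pb:two} is feasible.

Let $\C$ consist of the two scenarios $s=\pm(0,2,1,0)$. A prescient controller serves both with $g=q=0$, by leaving the first unit empty or full after step~1.

A causal controller has the same value $x_1(1)=c$ in both scenarios. Zero regret forces $x_1(3)\ge c+1$ in one and $x_1(3)\le c-1$ in the other. Robustness in step~4 requires $1\le x_1(3)\le\lambda-1$. Hence $2\le c\le\lambda-2$, and $\lambda\ge4$.

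\section{Conclusion}
For interval forecasts and lossless storage, saturating droop with twice the energy capacity matches the worst-case cost of prescient dispatch, for any fleet and any horizon. Once storage power limits are scheduled or line limits are present, two is also the exact threshold for tractable certification against the best causal controller, under standard complexity assumptions. For common coefficients and a given commitment, zero regret costs a factor of three for one unit, and a factor of four for arbitrary fleets on ordered scenario families.

These factors are worst cases. For a given forecast, Theorem~\ref{th:two} needs only the overlap $e$ of two planned trajectories. We have not determined the computational threshold for a single bus with constant ratings, or when power ratings are enlarged as well. Ramp limits and meshed AC networks also lie outside the present results.

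\end{document}
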